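\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\dist}{\operatorname{dist}}

\title{The small-time range of a locally supported multiplicative control for the one-dimensional semilinear reaction-diffusion equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

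\begin{abstract}
We determine how far from its support a multiplicative control can act in a short time. The equation is a semilinear heat equation on an interval, with a $C^1$, globally Lipschitz reaction term that vanishes at zero. The control is a bounded potential of arbitrary size, supported in a subinterval $O$. Consider a convergent sequence of initial states with $n$ sign changes in $O$ and boundedly many outside, and times $T\to0$ with $nT\to\kappa>0$. We prove that a target is reached with an error tending to zero if and only if
$$r_-^2+r_+^2\le 8\kappa,$$
where $r_-$ and $r_+$ are the distances, to the left and to the right of $O$, up to which the target differs from the limiting initial state. The necessity of this condition rests on an exact inequality between the height and the duration of non-intersecting excursions.
\end{abstract}

{\bf Keywords}: Semilinear parabolic equation, bilinear control, approximate controllability, sign changes, non-intersecting paths.

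\section{Introduction}

This paper describes the states that can be approached in a short time by the solutions of
\begin{equation}\label{Eq}
\left\{
\begin{array}{ll}
y_t=y_{xx}+v(t,x)\one_O\,y+f(y), & \mbox{in } (0,T)\times\Omega,\\
y=0, & \mbox{on } (0,T)\times\partial\Omega,\\
y(0)=y_0\in L^2(\Omega), & \mbox{in } \Omega.
\end{array}\right.
\end{equation}
Here $\Omega=(0,1)$, $O=(a,b)$ with $0\le a<b\le1$, and the control $v$ is any bounded measurable function. Throughout, $f\in C^1(\mathbb R)$, $f(0)=0$ and $|f'|\le M$. The norm of $L^2$ is written $\|\cdot\|$.

When the control acts on the whole domain, much is known. Khapalov \cite{kha03} proved approximate controllability between nonnegative states. States with finitely many sign changes were treated by Cannarsa and Khapalov \cite{ck} and by Cannarsa, Floridia and Khapalov \cite{cfk}. Duca, Pozzoli and Urbani \cite{dpu} obtained small-time results on the torus with finitely many control profiles.

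For a fixed proper subinterval $O$, Fern\'andez and Khapalov \cite{fk} showed that nonnegative approximate controllability fails. A related phenomenon is the waiting time for additive controls under a positivity constraint \cite{ltz}. In the positive direction, Ouzahra \cite{ouz} proved, in any dimension, that a target $y^d$ is approximately reachable in small time if it has the same signs and zeros as $y_0$, if $\ln(y^d/y_0)$ is bounded, and if
\begin{equation}\label{same}
y^d=y_0\quad\mbox{a.e. outside } O.
\end{equation}
This leaves open whether (\ref{same}) is necessary, and if not, how far outside $O$ the state can be prescribed.

We answer these questions for (\ref{Eq}). The answer is governed by the sign changes of the initial state. Suppose that it has $n$ of them in $O$ and boundedly many elsewhere. In the limit $n\to\infty$, $T\to0$, the control can prescribe the state on $(a-r_-,b+r_+)$ when $r_-^2+r_+^2\le 8nT$, and no other target can be approached. In particular its range is $\sqrt{8nT}$, whatever the nonlinearity and however large the control. To our knowledge, no such description of the reachable states was available for a locally supported multiplicative control.

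Section II states the results and outlines the proofs. Section III collects the tools and proves five lemmas. Section IV contains the proofs of the main results.

\section{Main results}

Let $\cR_T(y_0)$ be the closure in $L^2(\Omega)$ of the set of final states $y(T)$ of (\ref{Eq}), over all bounded controls.

The number $\cN_J(g)$ of sign changes of $g\in L^2$ in an interval $J$ is the supremum of the integers $m$ for which $J$ contains sets $E_0<\dots<E_m$ of positive measure on which $g$ has strict, alternating signs. We put $\cN_J(0)=0$. If $\cN_J(g)$ is finite, then $J$ splits into $\cN_J(g)+1$ intervals, on each of which $g\ge0$ a.e.\ or $g\le0$ a.e.

\begin{theorem}\label{main}
Let $y_0^n\to y_0$ in $L^2(\Omega)$, let $T_n\to0^+$, and assume that
$$T_n\,\cN_O(y_0^n)\to\kappa\in[0,+\infty].$$
Let $y^d\in L^2(\Omega)$, and let $r_-,r_+\ge0$ be the smallest numbers such that $y^d=y_0$ a.e.\ outside $(a-r_-,b+r_+)$.

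(i) If $\kappa>0$ and $r_-^2+r_+^2\le8\kappa$, then $\dist\big(y^d,\cR_{T_n}(y_0^n)\big)\to0$.

(ii) If $r_-^2+r_+^2>8\kappa$ and
\begin{equation}\label{ext}
\sup_n\big(\cN_{(0,a)}(y_0^n)+\cN_{(b,1)}(y_0^n)\big)<\infty,
\end{equation}
then $\liminf_n\dist\big(y^d,\cR_{T_n}(y_0^n)\big)>0$.
\end{theorem}

The first consequence is the critical time for global approximate controllability.

\begin{corollary}\label{cor1}
In the setting of Theorem \ref{main}, assume (\ref{ext}) and $\kappa>0$. Then $\dist(y^d,\cR_{T_n}(y_0^n))\to0$ for every $y^d\in L^2(\Omega)$ if and only if
$$\kappa\ge\frac{a^2+(1-b)^2}{8}.$$
\end{corollary}

The second concerns a fixed initial state. We write $y_0\rightsquigarrow y^d$ if, for every $\epsilon>0$, there are a time $0<T<\epsilon$ and a control such that $\|y(T)-y^d\|<\epsilon$.

\begin{corollary}\label{cor2}
(a) If $\cN_\Omega(y_0)<\infty$ and $y_0\rightsquigarrow y^d$, then (\ref{same}) holds.

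(b) If $\cN_O(y_0)=\infty$, then $\cR_T(y_0)=L^2(\Omega)$ for every $T>0$.
\end{corollary}

\begin{remark}
$\bullet$ In one dimension, the hypothesis (\ref{same}) of \cite{ouz} is therefore necessary for small-time steering from a state with finitely many sign changes. It can be dropped, together with every sign condition, when there are infinitely many sign changes in $O$.

$\bullet$ The controls of \cite{ouz} in the locally supported case are static. Ours depend on time, and we give no bound on their size.
\end{remark}

\begin{example}
Let $y_0^n=1$ outside $O$ and $y_0^n=n^{-1}\sin\big(n\pi\frac{x-a}{b-a}\big)$ in $O$, and take $T_n=\kappa/n$. For $O=(0.4,0.6)$, the norm of $y(T_n)$ can be made to tend to zero if and only if $\kappa\ge0.04$. For $O=(0,0.2)$, which has the same length, the condition is $\kappa\ge0.08$.
\end{example}

\noindent{\it Outline and main ideas for the proofs.}\\
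Split the initial state into pieces of one sign. By the Karlin--McGregor formula, the determinant of the evolved pieces describes non-colliding Brownian particles, one for each piece.

For (i), we move $k$ sign changes close to one end of $O$. The corresponding particles repel each other and spread to the distance $\sqrt{8kT}$. An additional particle started within this distance almost certainly collides with them. In terms of determinants, this says that initial data placed there can be cancelled.

For (ii), we first show that the control has almost no effect where the particles do not go. The difficulty is that a time-dependent potential can send particles out on one side, call them back, and use them again on the other side. We prove that reaching the distance $r$ costs a total occupation time of at least about $r^2/8$, whatever the schedule of departures and returns. The occupation time available for the two sides together is $nT$.

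\begin{remark}
$\bullet$ Lemma \ref{move} combines the fast multiplication of \cite{kha03,ouz} with the idea, due to \cite{ck,cfk}, of moving sign changes by free diffusion.

$\bullet$ Determinants of evolved solutions, compared across bounded potentials, were used by Zhu \cite{zhu} to prove observability from measurable sets. The length $\sqrt{8kT}$ is also the Mhaskar--Rakhmanov--Saff number \cite{ms} for polynomials of degree $2k$ and the weight $e^{-x^2/4T}$.

$\bullet$ Resampling and monotonicity for non-intersecting paths are used as in \cite{ch}. The product bound (\ref{BK}) is of the van den Berg--Kesten type that appears in \cite{gh}. The positivity used in Lemma \ref{occ} is that of the Temperley--Lieb immanants of Rhoades and Skandera \cite{rs}.
\end{remark}

\section{Preliminaries}

\subsection{Preliminary results on non-intersecting paths}

$\bullet$ {\it Determinants.} Let $I$ be a bounded interval and $q$ a bounded potential. Denote by $U_q(T)$ the solution operator of $y_t=y_{xx}+qy$ on $I$, with Dirichlet conditions. Its kernel lies between $e^{-T\|q\|_\infty}$ and $e^{T\|q\|_\infty}$ times that of $U_0(T)$. A solution of (\ref{Eq}) solves such an equation with $q=v\one_O+c$ and $|c|\le M$.

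All Brownian motions have generator $\partial_x^2$. Let $g_1,\dots,g_k$ be probability densities carried by intervals $I_1<\dots<I_k$ of $I$. Let $X_1,\dots,X_k$ be independent Brownian motions with these initial laws, and put
$$w=\prod_{j=1}^k\exp\Big(\int_0^Tq(t,X_j(t))\,dt\Big)\one_{\{X_j([0,T])\subset I\}}.$$
On $W_k=\{\bx\in I^k: x_1<\dots<x_k\}$, the Feynman--Kac formula and the reflection argument of \cite{km} give
\begin{equation}\label{KM}
\det\big[(U_q(T)g_j)(x_i)\big]\,d\bx=\EE\big[w;\ \mbox{no collision},\ X(T)\in d\bx\big].
\end{equation}

$\bullet$ {\it Particles above a wall.} Let $\QQ_\xi$ be the law of $k$ Brownian motions $Y_j$, started at $0<\xi_1<\dots<\xi_k$ and conditioned to stay positive and not to collide up to time $T$. As $\xi\to0$, the law of $Y(T)$ tends to the one with density proportional to $e^{-|\bx|^2/4T}\prod_ix_i\prod_{i<j}(x_j^2-x_i^2)$; see \cite[formula (15)]{ktnk}. This is the law of the singular values of $\sqrt{2T}\,G_k$, where $G_k$ is a $(k+1)\times k$ matrix of independent standard real Gaussian variables. The largest singular value $s_k$ of $G_k$ satisfies (see \cite{ds})
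\begin{equation}\label{gauss}
\EE s_k/\sqrt k\to2,\qquad \PP(|s_k-\EE s_k|>u)\le2e^{-u^2/2}.
\end{equation}

$\bullet$ {\it Lattice ensembles.} A walk is a path with steps $\pm1$ on the sites $(t,x)\in\mathbb Z^2$ with $t+x$ even. A lattice ensemble is a random family of walks $X_1<\dots<X_k$ with given endpoints. Its probability is proportional to the product of given weights $\omega(t,x)\ge0$ over the visited sites.

Take two ensembles of $k$ walks on the same time interval, with weights $\omega$ and $\omega'$. Suppose that the endpoints of the first lie below the corresponding endpoints of the second, and that
\begin{equation}\label{holley}
\omega(t,x)\,\omega'(t,x')\le\omega(t,x\wedge x')\,\omega'(t,x\vee x').
\end{equation}
Then the first is stochastically below the second, by the four functions theorem \cite{ad} applied to the pointwise minimum and maximum of families. Condition (\ref{holley}) holds in the following two cases.
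\begin{itemize}
\item[(M1)] A common weight is set to zero above a ceiling to give $\omega$, and below a floor to give $\omega'$.
\item[(M2)] $\omega'=\one_{x>m}$, and $\omega$ is nonincreasing in $x$ for $x>m$.
\end{itemize}
We also use the fact that a uniform Dyck path with at most $K$ steps exceeds the height $u$ with probability at most $Ce^{-u^2/(CK)}$, where $C$ is an absolute constant (see \cite{adj}).

$\bullet$ {\it Planar networks.} Consider a finite acyclic directed graph drawn in a disc. Its inner vertices have positive weights, and at each of them the incoming edges are consecutive. Its terminals lie on the circle and are numbered in order. Each terminal is a source or a sink, and every path from a source to a sink ends at a larger number than it starts. For a set $J$ of terminals, let $Z_J$ be the total weight of the families of vertex-disjoint paths whose set of ends is $J$. For $|J|$ even,
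\begin{equation}\label{pf}
Z_J=\operatorname{Pf}\big(Z_{\{i,j\}}\big)_{i<j\in J}.
\end{equation}
Indeed, as in \cite{st}, exchanging tails at a first common vertex cancels the intersecting families. The disjoint ones induce non-crossing matchings, whose sign is $+1$.

Given $J$, call positive the sources in $J$ and the sinks in $J^c$, and call the other terminals negative. A non-crossing perfect matching $\pi$ of all the terminals is {\it compatible} with $J$ if each arc joins opposite signs. There are numbers $F_\pi\ge0$, independent of $J$, such that
\begin{equation}\label{TL}
Z_JZ_{J^c}=\sum_{\pi\ \rm compatible\ with\ \it J}F_\pi .
\end{equation}
This goes back to \cite{rs}; we recall the argument. Replace each inner vertex by an edge that carries its weight. Take families with ends $J$ and $J^c$, reverse the second, and delete the common edges. What remains is a disjoint union of directed cycles and of directed paths from positive to negative terminals. It defines a compatible matching $\pi$. Exchanging the two families along one of these paths reverses the signs of its two ends, and preserves both $\pi$ and the product of the weights. So the total weight $F_\pi$ of the pairs that produce $\pi$ is the same for all $J$ compatible with $\pi$.

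\subsection{Technical lemmas}

For a fixed control, the solution in $C([0,T];L^2)$ depends continuously on the initial state. Hence the relation $\rightsquigarrow$ is transitive and closed in its second argument, and
\begin{equation}\label{concat}
y_0\rightsquigarrow y_1\ \Longrightarrow\ \cR_T(y_1)\subset\cR_T(y_0),\qquad
y_1\in\cR_T(y_0)\ \Longrightarrow\ \cR_{T'}(y_1)\subset\cR_{T+T'}(y_0).
\end{equation}

\begin{lemma}\label{move}
If $y_0,y_1\in L^2(\Omega)$ coincide outside $O$ and $\cN_O(y_1)<\cN_O(y_0)$, then $y_0\rightsquigarrow y_1$.
\end{lemma}

\begin{proof}
We first note that
\begin{equation}\label{mult}
g\rightsquigarrow\mu g\quad\mbox{if }\mu\ge0,\ \ \mu=1\mbox{ outside }O,\ \mbox{ and }\ \mu g\in L^2.
\end{equation}
By truncation we may assume that $\ln\mu$ is bounded. As in \cite{ouz}, take $v=\tau^{-1}\ln\mu$. The Duhamel formula and Gronwall's inequality show that $y(\tau s)\to\mu^sg$ as $\tau\to0$, for $0\le s\le1$. This gives (\ref{mult}).

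Split $O$ into $m=\cN_O(y_1)+1$ intervals $I_1<\dots<I_m$ with $\sigma_jy_1\ge0$ on $I_j$, where the signs $\sigma_j$ alternate. Consider nonempty compact sets $K_1<\dots<K_m$ in $O$, each equal to the support of its Lebesgue measure. Call them attainable if
$$y_0\rightsquigarrow g:=y_0\one_{\Omega\setminus O}+\sum_j\sigma_j\one_{K_j}.$$
Since $\cN_O(y_0)\ge m$, some such family is attainable, by (\ref{mult}).

Suppose that the sets of an attainable family are at distance at least $3\delta$ from each other and from $\partial O$. Let $g$ evolve with $v=0$ for a short time $\tau$, and let $x$ be within $\delta$ of $K_j$. By the kernel bounds, the contribution of $K_j$ to $\sigma_jy(\tau,x)$ is at least $C^{-1}e^{-(3\delta/2)^2/4\tau}$. The other contributions are at most $C\tau^{-1/2}e^{-(2\delta)^2/4\tau}$ in absolute value. Thus, for small $\tau$, we have $\sigma_jy(\tau)>0$ on the $\delta$-neighbourhood of $K_j$. Applying (\ref{mult}) to $y(\tau)$ and letting $\tau\to0$, we find that every family contained in these neighbourhoods is attainable.

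One such step produces a family of intervals. Interpolating the endpoints linearly, we reach any other ordered family of disjoint compact intervals in finitely many steps. Take $K_j\subset I_j$ almost exhausting $I_j$, and apply (\ref{mult}) once more.
\end{proof}

The next lemma shows that $k$ parameters placed next to a wall cancel any datum within the distance $\sqrt{8kT}$.

\begin{lemma}\label{cancel}
Let $0<\eta<\rho<R<L$ and $I=(0,L)$. Let $g\in L^2(I)$ vanish outside $(\eta,\rho)$, and put $k=\lfloor R^2/(8T)\rfloor$. There is $c_1>0$ such that, for every small $T$, one can find $\epsilon\in(0,\eta)$ with the following property. For all intervals $J_1<\dots<J_k$ in $(0,\epsilon)$ and all potentials with $|c|\le M$,
$$\min_{\alpha\in\mathbb R^k}\Big\|U_c(T)\Big(g+\sum_j\alpha_j\one_{J_j}\Big)\Big\|\le e^{-c_1/T}.$$
\end{lemma}

\begin{proof}
By linearity we may assume that $g$ is a probability density. Choose $\theta<1$ and $\rho'$ with $\rho<\rho'<\sqrt\theta R$, and put $T'=\theta T$. Let $D$ be the determinant (\ref{KM}) at time $T'$ for the densities $\one_{J_j}/|J_j|$, and let $D^+$ be the one with $g$ added. The function
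$$u(x)=\int_{W_k}D^+(\bx,x)\,d\bx\Big/\int_{W_k}D$$
has the form $U_c(T')(g+\sum\alpha_j\one_{J_j})$, and by (\ref{KM}),
\begin{equation}\label{ratio}
\|u\|_{L^1}\le(k+1)\frac{\int_{W_{k+1}}D^+}{\int_{W_k}D}
\le(k+1)e^{(2k+1)MT}\sup_{\xi\in(0,\epsilon)^k}\frac{\QQ_\xi\big(Y_k(T')<X(T')\big)}{\QQ_\xi(\max Y_k<L)}.
\end{equation}
Here $\QQ_\xi$ refers to the time $T'$, and $X$ is an independent Brownian motion with initial law $g$.

By (\ref{gauss}), $\sqrt{2T'}\,\EE s_k\to\sqrt\theta R\in(\rho',L)$. So there is $c_2>0$ such that, for small $T$ and then small $\epsilon$,
$$\QQ_\xi\big(Y_k(T')\notin(\rho',L)\big)\le e^{-c_2/T},\qquad\PP(X(T')>\rho')\le e^{-c_2/T}.$$
The numerator in (\ref{ratio}) is thus at most $2e^{-c_2/T}$.

For the denominator, condition on the lower paths and on $Y_k$ up to its first visit to $L$. The probability that a Brownian bridge stays above a given curve is nondecreasing in its final point. Therefore $Y_k(T')\ge L$ with conditional probability at least $1/2$. It follows that $\QQ_\xi(\max Y_k\ge L)\le2e^{-c_2/T}$.

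Finally, $kT$ is bounded, and the evolution from $T'$ to $T$ maps $L^1$ into $L^2$ with norm $O(T^{-1/4})$.
\end{proof}

We come to the inequality behind the constant in part (ii). Fix an even integer $K$. A {\it system of excursions} is a finite family of walks within the time interval $(0,K)$ that start and end at height $0$, are positive in between, and are disjoint in $\{x>0\}$. Its {\it schedule} is the list of its departure and arrival times. The schedule determines the {\it duration}, that is, the total number of steps.

Given $\phi_0=0$ and $\phi_x>0$ for $x\ge1$, put
$$\beta_x=\frac{\phi_x}{\phi_{x-1}+\phi_{x+1}},\qquad\gamma_x=\phi_x(\phi_{x+1}-\phi_{x-1}).$$
Define a finite measure $\nu$ on positive walks $B$ on $[0,K]$ as follows. Each even starting point $x\in[2,K]$ has mass $\phi_x(\phi_{x-1}+\phi_{x+1})$. From there $B$ is the Markov chain that moves from $x$ to $x\pm1$ with probability $\phi_{x\pm1}/(\phi_{x-1}+\phi_{x+1})$.

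\begin{lemma}\label{occ}
Among the systems with a given schedule, choose $X$ with probability proportional to the product of the $\beta_x$ over its positive sites. Then
$$\EE\,\nu(B\mbox{ meets }X)\ \le\ \EE\sum_{(t,x)\in X,\ x>0}\gamma_x .$$
\end{lemma}

\begin{proof}
{\bf Step 1.} We show that, for single excursions of any fixed even duration,
\begin{equation}\label{one}
\sum_{\rm excursions}\Big(\prod\beta_x\Big)\Big(\sum\gamma_x\Big)=\phi_1^2 .
\end{equation}
Let $\psi_x(z)$ be the generating series, by length, of the weighted walks that start at height $x$ and stop at their first visit to $0$. Then $\psi_0=1$ and $\psi_x=z\beta_x(\psi_{x-1}+\psi_{x+1})$, and $\psi_x$ is $z^x$ times a series in $z^2$. For $d_x=\phi_{x+1}\psi_x-\phi_x\psi_{x+1}$ we have $d_0=\phi_1$ and
\begin{align*}
d_{x-1}-d_x&=(z^{-1}-1)(\phi_{x-1}+\phi_{x+1})\psi_x,\\
d_{x-1}+d_x&=(\phi_{x+1}-\phi_{x-1})\psi_x+\phi_x(\psi_{x-1}-\psi_{x+1}).
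\end{align*}
Multiply these identities, sum over $x\ge1$, divide by $z^{-1}-1$, and take the even part in $z$. The result is
$$\frac{\phi_1^2z^2}{1-z^2}=\sum_{x\ge1}(\phi_{x+1}^2-\phi_{x-1}^2)\psi_x^2=\sum_{x\ge1}\gamma_x\frac{\psi_x^2}{\beta_x}.$$
Since $\psi_x^2/\beta_x$ counts the excursions with a distinguished visit to $x$, this is (\ref{one}).

{\bf Step 2.} Form a planar network on the sites with $0\le t\le K$ and $1\le x\le2K$, with edges directed forward in time. A site has weight $\phi_x$ if $t\in\{0,K\}$, and $\beta_x$ otherwise. A departure at time $t$ is a source attached to $(t+1,1)$, and an arrival at time $t$ is a sink attached to $(t-1,1)$. Number these terminals $1,\dots,2p$ in order of time, an arrival coming first in case of a tie. Add a source $0$ attached to the sites $(0,x)$ with $x\le K$, and a sink $2p+1$ attached to the sites $(K,x)$.

The weighted paths from $0$ to $2p+1$ form the measure $\nu$. Below, $j$ denotes a departure and $k$ an arrival. The relation $\phi_x=\beta_x(\phi_{x-1}+\phi_{x+1})$ gives
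$$Z_{\{0,k\}}=Z_{\{j,2p+1\}}=\phi_1 .$$
Put $J=\{1,\dots,2p\}$ and $J_{jk}=J\setminus\{j,k\}$. Replace $\beta_x$ by $\beta_xe^{u\gamma_x}$ in (\ref{pf}) and differentiate at $u=0$. By (\ref{one}),
$$Z_J\,\EE\sum\gamma_x=\phi_1^2\sum_{j<k}(-1)^{j+k-1}Z_{J_{jk}}.$$
In a disjoint family that uses all the terminals, sources and sinks are paired like brackets, so $0$ is joined to $2p+1$. Expanding the Pfaffian along these two indices, we get
\begin{align*}
Z_J\,\EE\,\nu(B\mbox{ meets }X)&=Z_JZ_{\{0,2p+1\}}-Z_{J\cup\{0,2p+1\}}\\
&=\phi_1^2\sum_{j<k}(-1)^{j+k-1}Z_{J_{jk}}-\phi_1^2\sum_{k<j}(-1)^{j+k-1}Z_{J_{jk}}.
\end{align*}
For $k<j$ we have $Z_{\{0,k,j,2p+1\}}=\phi_1^2$, because the two paths live on disjoint time intervals. It remains to prove that
\begin{equation}\label{pos}
\sum_{k<j}(-1)^{j+k-1}Z_{J_{jk}}Z_{J_{jk}^c}\ge0 .
\end{equation}

{\bf Step 3.} Expand (\ref{pos}) by (\ref{TL}). We check that the coefficient of each $F_\pi$ is nonnegative. Use the signs defined by $J$: the departures and $2p+1$ are positive, while the arrivals and $0$ are negative. Passing to $J_{jk}$ reverses the signs of $j$ and $k$. Note that the two ends of an arc of $\pi$ have opposite parities.

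If $\pi$ is compatible with $J$, then it is compatible with $J_{jk}$ exactly when $\{j,k\}$ is one of its arcs. Each such term contributes $+1$.

Otherwise, $\pi$ contributes only if exactly two of its arcs join equal signs, a negative arc $A$ and a positive arc $A'$. Its coefficient is then the sum of $(-1)^{j+k-1}$ over $k\in A\setminus\{0\}$ and $j\in A'\setminus\{2p+1\}$ with $k<j$. There are three cases.
\begin{itemize}
\item $A'$ lies under $A$, or the arcs are side by side and $2p+1\notin A'$. Both ends of $A'$ are then allowed and lie on the same side of each $k$. Their terms cancel.
\item $A$ lies under $A'$, or the arcs are side by side and $0\notin A$. The terms cancel in the same way.
\item $A=\{0,k\}$ and $A'=\{j,2p+1\}$. Then $k<j$, $k$ is odd and $j$ is even, so the coefficient is $+1$.
\end{itemize}
This proves (\ref{pos}).
\end{proof}

We now scale space by $h=\sqrt{4T/K}$ and time by $h^2/2$. The walks then approximate Brownian motions on $[0,2T]$.

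\begin{lemma}\label{conf}
For $R>0$ and $\theta\in(0,1)$ there are $c_0,T_0>0$ with the following property. Let $T\le T_0$, and let $K$ be large enough in terms of $R$, $\theta$ and $T$. Suppose that the scaled duration $\cA$ of a schedule satisfies $\cA\le\theta R^2/4$. Then a uniformly chosen system with this schedule stays below the height $R/h$ with probability at least $c_0$.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,R/2)$ with $\theta R^2<(R-2\delta)^2$. Put $\phi_x=\phi(hx)$, where
$$\phi(s)=s\big(\sqrt{s^2+\delta^2}+\delta\big)^{-1/2},\qquad\mbox{so that}\qquad\phi(s)^2=\sqrt{s^2+\delta^2}-\delta\ge s-\delta .$$
This function is smooth, odd and increasing. For $s\ge0$ it satisfies $|\phi''|\le C\phi$, $\phi(2s)\le2\phi(s)$ and $(\phi^2)'\le1$. Hence, uniformly in $x\ge1$,
$$2\beta_x=1+O(h^2),\qquad\gamma_x=\beta_x(\phi_{x+1}^2-\phi_{x-1}^2)\le h+O(h^3).$$
A system has at most $2\cA/h^2$ positive sites. So the right-hand side in Lemma \ref{occ} is at most $(\theta R^2/2+o(1))/h$ as $h\to0$.

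On the other hand,
$$\nu\big(hB(0)\le R-\delta\big)=\frac1h\Big(\int_0^{R-\delta}\phi^2+o(1)\Big)\ge\frac{(R-2\delta)^2+o(1)}{2h}.$$
Take a smooth $\chi\ge0$ equal to $0$ on $(-\infty,R-\delta]$ and to $1$ on $[R,\infty)$. The mean increment of $\chi(hB)$ in one step is $O(h^2)$. By optional stopping, a chain with $hB(0)\le R-\delta$ reaches $R/h$ with probability $O(Kh^2)=O(T)$.

If $X$ reaches $R/h$, it meets every $B$ that stays below this height. Lemma \ref{occ} therefore shows that, for the law defined there,
$$\PP(X\mbox{ reaches }R/h)\le\frac{\theta R^2+o(1)}{(R-2\delta)^2(1-CT)}.$$
For small $T$ and $h$, this is bounded away from $1$. Finally, all systems with the given schedule have the same number of positive sites, which is $O(h^{-2})$. Since $2\beta_x=1+O(h^2)$, this law and the uniform law agree up to a factor that depends only on $R$ and $\theta$.
\end{proof}

The last lemma converts a bound on paths into a bound on solutions. Let $V$ be continuous on $[0,T]\times\overline\Omega$ and vanish for $x\notin O$. Extend it to $[0,2T]$ by $V(2T-t,x)=V(t,x)$. Fix open intervals $I_1<\dots<I_N$ in $\Omega$.

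An {\it admissible ensemble} is obtained as follows. Select $k$ of these intervals. Take independent Brownian bridges $X_1,\dots,X_k$ on $[0,2T]$, with both ends of $X_j$ in the $j$th selected interval. Weight their law by $\exp\int_0^{2T}\sum_jV(t,X_j)\,dt$, and condition them to stay in $\Omega$ and not to collide. For $\rho>b$, let
$$E_j(\rho)=\{X_j\mbox{ exceeds }\rho\mbox{ between two visits to }(-\infty,b]\},$$
and let $p(\rho)$ be the supremum of $\PP(E_j(\rho))$ over all admissible ensembles and all $j$.

\begin{lemma}\label{infl}
Let $y_0\in L^2(\Omega)$ vanish outside $\bigcup I_j$, and be nonzero and of one sign on each $I_j$. Let $|c|\le M$ and $y(T)=U_{V+c}(T)y_0$. Let $z$ solve $z_t=z_{xx}+cz$ on $(b,1)$, with Dirichlet conditions and $z(0)=y_0|_{(b,1)}$. If $b<\rho<\rho+\delta<1$, then
$$\int_{\rho+\delta}^1|y(T)-z(T)|\le2Ne^{(2N+1)MT}\Big(\sqrt{p(\rho)}+e^{-\delta^2/4T}\Big)\big(\|y_0\|+\|y(T)\|\big).$$
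\end{lemma}

\begin{proof}
Write $y_0=\sum\lambda_jg_j$ with probability densities $g_j$ carried by $I_j$. Then $\sum|\lambda_j|\le\|y_0\|$. Put $y_j=U_{V+c}(T)g_j$. Call a path {\it marked} at time $t$ if it has visited $(-\infty,b]$ during $[0,t]$. Fix $\zeta$ with $|\zeta|\le1$ that vanishes outside $(\rho+\delta,1)$. For a single path with initial law $g_j$, put
$$\ell_j=\EE[w\,\zeta(X(T));\ X\mbox{ is marked at }T].$$
The unmarked paths produce $z$, so $\ell:=\int\zeta\,(y(T)-z(T))=\sum\lambda_j\ell_j$.

{\bf Step 1.} For $S\subset\{1,\dots,N\}$ with $|S|=k$, define
$$D_S=\det[y_j(x_1),\dots,y_j(x_k)]_{j\in S},\qquad L_S=\det[\ell_j,y_j(x_1),\dots,y_j(x_{k-1})]_{j\in S},$$
with $D_\emptyset=1$ and $L_\emptyset=0$. Their norms are taken in $L^2(W_k)$ and $L^2(W_{k-1})$. Put $D_*=\max_S\|D_S\|$, and take $S$ attaining the maximum.

Consider the rows $(\ell_j,y_j(x_1),\dots,y_j(x_k))$. Form the determinant whose first row is their combination with coefficients $\lambda_1,\dots,\lambda_N$, and whose other rows are those indexed by $S$. Computing it in two ways gives
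$$\ell\,D_S-y(T)\wedge L_S=\sum_{j\notin S}\pm\lambda_jL_{S\cup\{j\}}.$$
Exterior multiplication by $y(T)$ has norm $\|y(T)\|$. Hence
\begin{equation}\label{alg}
|\ell|\,D_*\le\big(\|y_0\|+\|y(T)\|\big)\max_{S}\|L_{S}\|.
\end{equation}

{\bf Step 2.} Now let $S$ be any nonempty set, relabelled as $\{1,\dots,k\}$. Let $D_{S,j}$ be the density in (\ref{KM}) restricted to the event that $X_j$ exceeds $\rho$ at a time when it is marked.

Glue two families at time $T$, reversing time in the second. Then $\|D_S\|^2$ is the total weight of the non-colliding families on $[0,2T]$, with the factors $g_j$ at both ends. The families counted by $\|D_{S,j}\|^2$ satisfy $E_j(\rho)$. Removing $c$ changes each weight by a factor between $e^{-2NMT}$ and $e^{2NMT}$. Conditioning on the endpoints then gives admissible ensembles. Therefore
\begin{equation}\label{small}
\|D_{S,j}\|\le\epsilon\|D_S\|\le\epsilon D_*,\qquad\mbox{where }\epsilon=e^{2NMT}\sqrt{p(\rho)}.
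\end{equation}

{\bf Step 3.} Let $\sigma$ be a bounded antisymmetric function of $k-1$ variables, of norm $1$ in $L^2(W_{k-1})$. Let $\mu_j$ be the indicator that $X_j$ is marked at $T$, and let $\hat X_j$ be the family without $X_j$. Expanding $L_S$ along its first column gives
$$\int_{W_{k-1}}\sigma L_S=\EE[wH],\qquad H=\sum_j\mu_jH_j,\qquad H_j=(-1)^{j-1}\zeta(X_j(T))\,\sigma(\hat X_j(T)).$$
By (\ref{small}) and the Cauchy--Schwarz inequality, the families without collision contribute at most $k\epsilon D_*$.

Suppose that the first collision occurs at time $\tau$, between $X_i$ and $X_{i+1}$. Exchanging these two paths after $\tau$ preserves the law and $w$. It sends $H_i$ to $-H_{i+1}$, $H_{i+1}$ to $-H_i$, and every other $H_j$ to $-H_j$. If both paths, or neither, are marked at $\tau$, then $H$ changes sign and the contribution vanishes.

In the remaining case $X_i$ is marked at $\tau$ and $X_{i+1}$ is not. Then $H+(1-\mu_{i+1})H_{i+1}$ changes sign, so on this event we may replace $H$ by $-(1-\mu_{i+1})H_{i+1}$. A second exchange, at the first collision within $\hat X_{i+1}$, does not affect the paths before $\tau$. It cancels all the families in which such a collision occurs.

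In the families that are left, $\hat X_{i+1}$ has no collision. The path $X_{i+1}$ is never marked, so its weight is at most $e^{MT}$, and it ends beyond $\rho+\delta$. There are two possibilities.
\begin{itemize}
\item $X_i(\tau)>\rho$. By (\ref{small}) for $S\setminus\{i+1\}$, these families contribute at most $e^{MT}\epsilon D_*$.
\item $X_i(\tau)\le\rho$. Then $X_{i+1}(T)-\min X_{i+1}\ge\delta$. This event is independent of $\hat X_{i+1}$ and has probability at most $e^{-\delta^2/4T}$. The contribution is at most $e^{MT}e^{-\delta^2/4T}D_*$.
\end{itemize}
Summing over $i$, we obtain $\|L_S\|\le Ne^{MT}(2\epsilon+e^{-\delta^2/4T})D_*$. Insert this in (\ref{alg}) and take the supremum over $\zeta$.
\end{proof}

\section{The proof of the main results}

\subsection{Proof of Theorem \ref{main}}

We write $T=T_n$ and always take $n$ large.

\subsubsection{The case $r_-^2+r_+^2\le8\kappa$}

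{\bf Step 1.} We replace the target by a free trajectory. Choose $\bar y_0$, as close to $y^d$ as we wish, with two properties. On $O$ it is a step function that does not vanish. Outside $(a-r'_-,b+r'_+)$ it equals $y_0$, where $0<r'_\pm<r_\pm$ if $r_\pm>0$, and $r'_\pm=0$ otherwise.

Let $\bar y$ be the solution with $v=0$ that starts from $\bar y_0$. Since $\bar y(T)\to\bar y_0$, it suffices to prove that $\dist(\bar y(T),\cR_T(y_0^n))\to0$.

Choose continuity points $a'<b'$ of $\bar y_0$ in $O$, close to $a$ and $b$, and numbers $R_\pm$ as follows. If $r_+>0$, we require $b-b'+r'_+<R_+<r_+$. If $r_+=0$, we put $R_+=0$. The left side is treated symmetrically. Since $\kappa>0$,
\begin{equation}\label{budget}
R_-^2+R_+^2<8\kappa .
\end{equation}
The Duhamel term of $\bar y$ is $O(t^{3/4})$ in $L^\infty$. Hence, for small times, $|\bar y|$ is bounded above and away from zero near $a'$ and $b'$.

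{\bf Step 2.} We solve a problem on $I=(b',1)$. Put $k=k_+=\lfloor R_+^2/(8T)\rfloor$. If $r_+>0$, apply Lemma \ref{cancel}, after a translation, to $g=(y_0-\bar y_0)\one_{(b,1)}$, and choose adjacent intervals $J_1<\dots<J_k$ in $(b'+\epsilon/2,b'+\epsilon)$. If $r_+=0$, then $g=0$ and $k=0$.

Let $g_n=(y_0^n-\bar y_0)\one_{(b,1)}$. For $\alpha\in\mathbb R^k$, let $u^\alpha$ solve
$$u_t=u_{xx}+f(\bar y+u)-f(\bar y)\ \mbox{ in } I,\qquad u|_{\partial I}=0,\qquad u(0)=g_n+\sum_j\alpha_j\one_{J_j}.$$
This is the linear equation with potential $c_\alpha=\int_0^1f'(\bar y+su^\alpha)\,ds$. Let $\Phi(\alpha)$ be the vector $\alpha'$ that minimizes $\|U_{c_\alpha}(T)(g_n+\sum\alpha'_j\one_{J_j})\|$.

The Gram determinant of the functions $U_c(T)\one_{J_j}$ is the squared $L^2(W_k)$ norm of their determinant. By (\ref{KM}), it is bounded below uniformly in $|c|\le M$. So $\Phi$ is well defined and bounded. It is continuous, because $c_\alpha$ is bounded and depends continuously on $\alpha$ in measure. Brouwer's theorem gives a fixed point. By Lemma \ref{cancel}, the corresponding solution $u_+$ satisfies
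$$\|u_+(T)\|\le e^{-c_1/T}+e^{MT}\|y_0^n-y_0\|\to0 .$$
We construct $u_-$ on $(0,a')$ in the same way, with $k_-=\lfloor R_-^2/(8T)\rfloor$.

{\bf Step 3.} We turn $u_\pm$ into a multiplicative control. The datum $u_+(0)$ vanishes near $b'$, and $\|u_+(t)\|_\infty\le C_nt^{-1/4}$. By the Duhamel formula, $\partial_xu_+$ is bounded near $b'$, uniformly on $(0,T)$. Hence $|u_+|\le|\bar y|/2$ on some strip $(0,T)\times(b',b'+\delta)$, where $\delta$ depends on $n$. We may assume that $(b',b'+\delta)\subset O$ and that $u_+(0)=0$ there.

Take a smooth $\chi_+$ with values in $[0,1]$, equal to $0$ for $x\le b'+\delta/2$ and to $1$ for $x\ge b'+\delta$. Define $\chi_-$ symmetrically, and put
$$y=\bar y+\chi_-u_-+\chi_+u_+ .$$
The residual $y_t-y_{xx}-f(y)$ is bounded, and it vanishes outside the two strips. On these strips $|y|\ge|\bar y|/2$. Dividing the residual by $y$, we obtain a bounded control for which $y$ solves (\ref{Eq}). Moreover $\|y(T)-\bar y(T)\|\to0$.

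The state $y(0)$ equals $y_0^n$ outside $O$. On $O$ it is a step function with at most $k_-+k_++C$ jumps, where $C$ does not depend on $n$. By (\ref{budget}), $\cN_O(y(0))<\cN_O(y_0^n)$. Lemma \ref{move} and (\ref{concat}) give $y(T)\in\cR_T(y_0^n)$, which proves (i).

\subsubsection{The case $r_-^2+r_+^2>8\kappa$}

Suppose that, along a subsequence, there are solutions $y^n$ with $y^n(0)=y_0^n$ and $y^n(T)\to y^d$. Bounded a.e.\ convergence of controls implies convergence of the final states. So we may assume that $V=v\one_O$ is continuous.

Choose $\theta\in(0,1)$, $\delta>0$ and $R_\pm\ge0$ such that
$$\theta(R_-^2+R_+^2)>8\kappa,\qquad R_\pm+3\delta<r_\pm\ \mbox{ if }r_\pm>0,\qquad R_\pm=0\ \mbox{ if }r_\pm=0 .$$
Cut $\Omega$ at $a$, at $b$ and at the sign changes of $y_0^n$ in the three resulting intervals. Discard the pieces on which $y_0^n=0$. This gives intervals $I_1<\dots<I_N$. Let $N_0$ of them lie in $O$ and $N_1$ outside. By (\ref{ext}), $N_1$ is bounded. Also $NT\to\kappa$.

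For the moment fix $n$. We approximate each admissible ensemble by the lattice ensemble on $[0,K]$ with endpoints rounded to the lattice and weights
$$\omega(t,x)=\exp\Big(\frac{h^2}{2}V\Big(\frac{h^2t}{2},hx\Big)\Big)\one_{\{0<hx<1\}},\qquad h=\sqrt{4T/K}.$$
As $K\to\infty$, the scaled lattice ensemble converges in law to the Brownian one. This follows from the invariance principle for bridges, because the limiting weight is bounded and almost surely continuous. From now on, heights and durations are scaled.

{\bf Step 1.} We select one side of $O$. The {\it reference ensemble} consists of $N_0$ walks that start and end at the rounded midpoints of the intervals contained in $O$.

Place a wall at the first even lattice level at or above $b$, and another at the last even level at or below $a$. Let $\cA_+$ be the total duration of the excursions above the first wall, and $\cA_-$ that of the excursions below the second. Then
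$$\cA_-+\cA_+\le2N_0T\le\theta(R_-^2+R_+^2)/4 .$$
Hence there is a side with $R_\pm>0$ on which $\cA_\pm\le\theta R_\pm^2/4$ has probability at least $1/2$. (If $R_-=0$, the inequality for the right side always holds, and conversely.) Pass to subsequences, first in $K$ and then in $n$, and reflect $\Omega$ if necessary. We may then assume that this is always the right side.

Condition on all visits to sites at or below the right wall. The excursions above it form a uniform system with a given schedule, conditioned to stay below $1$. As $b+R_+<1$, this last condition can only increase the probability in Lemma \ref{conf}. With $\rho_0=b+R_++\delta$, we conclude that
\begin{equation}\label{ref}
\PP(\mbox{the reference ensemble exceeds }\rho_0)\le1-c_0/2 .
\end{equation}

{\bf Step 2.} We show that few paths exceed $\rho_0$ in any ensemble. Let $X_1<\dots<X_k$ be the lattice version of an admissible ensemble, and let $G_j=\{\max X_j>\rho_0\}$.

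Suppose that $1\le j<k-N_1$, so that $j\le N_0$. For $i\le j$, the endpoints of $X_i$ lie in an interval of index at most $N-k+i$. Those of the reference walk number $N_0-j+i$ lie in an interval of index at least $N_0-j+i$, which is larger.

Condition on $X_{j+1},\dots,X_k$, and on the $N_0-j$ lowest reference walks. By (M1), the walks $X_1,\dots,X_j$ are stochastically below the $j$ highest reference walks. Averaging over the lowest reference walks and using (\ref{ref}), we get
$$\PP(G_j\mid X_{j+1},\dots,X_k)\le1-c_0/2 .$$
Put $l=\lceil T^{-1/3}\rceil$ and $j_0=\max(k-N_1-l,0)$, with $G_0=\emptyset$. Since $G_j\subset G_{j+1}$, iteration gives
\begin{equation}\label{BK}
\PP(G_{j_0})\le(1-c_0/2)^l .
\end{equation}

{\bf Step 3.} We show that the remaining paths go little further. Put $E_0(\rho)=\emptyset$. For $\rho>b$, $u>0$ and small $h$, we claim that
\begin{equation}\label{stack}
\PP\big(E_j(\rho+u)\setminus E_{j-1}(\rho)\big)\le Ce^{-u^2/(CT)},
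\end{equation}
with an absolute constant $C$.

Condition on all the other walks, and on $X_j$ up to its first visit and from its last visit to $(-\infty,b]$. At these two times $X_{j-1}$ is also below $b$. So, outside $E_{j-1}(\rho)$, it stays at or below $\rho$ between them. The middle part of $X_j$ is then a single walk whose weights are nonincreasing above $\rho$. By (M2), it is stochastically below a uniform walk that stays above $\rho$ and has the lowest possible endpoints. Up to one step at each end, the latter is a Dyck path with at most $K$ steps. This proves (\ref{stack}).

Apply (\ref{stack}) successively for $j>j_0$, with $u=\delta/(N_1+l)$, and use (\ref{BK}). As $N_1$ is bounded, we obtain for every $j$
$$\PP\big(E_j(\rho_0+\delta)\big)\le C'\exp\big(-T^{-1/3}/C'\big),$$
where $C'$ depends neither on $n$ nor on the ensemble. For Brownian paths, $E_j(\rho)$ agrees almost surely with the open event in which the two visits are to $(-\infty,b)$. The bound therefore passes to the limit $K\to\infty$:
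$$p(\rho_0+\delta)\le C'\exp\big(-T^{-1/3}/C'\big).$$

{\bf Step 4.} Apply Lemma \ref{infl} to $y^n$, with $c=f(y^n)/y^n$ where $y^n\ne0$ and $c=0$ elsewhere. The numbers $NT$, $\|y_0^n\|$ and $\|y^n(T)\|$ are bounded. Hence
$$\int_{b+R_++3\delta}^1|y^n(T)-z^n(T)|\to0 .$$
Since $|c|\le M$ and $T\to0$, we also have $z^n(T)\to y_0$ in $L^2(b,1)$. Thus $y^d=y_0$ a.e.\ on $(b+R_++3\delta,1)$. This contradicts $R_++3\delta<r_+$, and (ii) is proved. \qed

\subsection{Proof of Corollary \ref{cor1}}

Every target satisfies $r_-\le a$ and $r_+\le1-b$, with equalities for $y^d=y_0+1$. The claim follows from the two parts of Theorem \ref{main}. \qed

\subsection{Proof of Corollary \ref{cor2}}

(a) Apply part (ii) of Theorem \ref{main} with $y_0^n=y_0$ and $\kappa=0$. It gives $r_-=r_+=0$.

(b) We store sign changes in $O$ until just before time $T$. Put $T_n=n^{-1/2}$, and choose disjoint compact intervals $K_0<\dots<K_n$ in $O$. By Lemma \ref{move},
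$$y_0\rightsquigarrow y_0\one_{\Omega\setminus O}+\frac1n\sum_{j=0}^n(-1)^j\one_{K_j}.$$
From this state, apply during the time $T-T_n$ the control equal to $-\lambda$ on $O\setminus\bigcup K_j$ and to $0$ elsewhere.

Let $\lambda\to+\infty$. By the Feynman--Kac formula, the linear semigroups converge strongly to the Dirichlet semigroup of the union of $(0,a)$, $(b,1)$ and the interiors of the $K_j$. By the Duhamel formula and Gronwall's inequality, the semilinear solutions converge to those of the decoupled Dirichlet problems on these intervals.

Let $y_0^n$ be the limiting state at time $T-T_n$. By (\ref{concat}), it belongs to $\cR_{T-T_n}(y_0)$. It has $n$ sign changes in $O$, and its norm on $O$ is at most $e^{MT}/n$. Outside $O$ it is the value at time $T-T_n$ of a solution that does not depend on $n$. So $(y_0^n)$ converges in $L^2(\Omega)$. Part (i) of Theorem \ref{main}, with $\kappa=+\infty$, and (\ref{concat}) show that every $y^d$ belongs to $\cR_T(y_0)$. \qed

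\begin{thebibliography}{99}

\bibitem{adj} L. Addario-Berry, L. Devroye and S. Janson, Sub-Gaussian tail bounds for the width and height of conditioned Galton--Watson trees, {\it Ann. Probab.} 41 (2013).

\bibitem{ad} R. Ahlswede and D. E. Daykin, An inequality for the weights of two families of sets, their unions and intersections, {\it Z. Wahrsch. Verw. Gebiete} 43 (1978).

\bibitem{cfk} P. Cannarsa, G. Floridia and A. Y. Khapalov, Multiplicative controllability for semilinear reaction-diffusion equations with finitely many changes of sign, {\it J. Math. Pures Appl.} 108 (2017).

\bibitem{ck} P. Cannarsa and A. Y. Khapalov, Multiplicative controllability for reaction-diffusion equations with target states admitting finitely many changes of sign, {\it Discrete Contin. Dyn. Syst. Ser. B} 14 (2010).

\bibitem{ch} I. Corwin and A. Hammond, Brownian Gibbs property for Airy line ensembles, {\it Invent. Math.} 195 (2014).

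\bibitem{ds} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in {\it Handbook of the Geometry of Banach Spaces}, Vol. I, North-Holland, 2001.

\bibitem{dpu} A. Duca, E. Pozzoli and C. Urbani, On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories, arXiv:2407.10521.

\bibitem{fk} L. A. Fern\'andez and A. Y. Khapalov, Controllability properties for the one-dimensional heat equation under multiplicative or nonnegative additive controls with local mobile support, {\it ESAIM Control Optim. Calc. Var.} 18 (2012).

\bibitem{gh} S. Ganguly and M. Hegde, Sharp upper tail behavior of line ensembles via the tangent method, arXiv:2208.08922.

\bibitem{km} S. Karlin and J. McGregor, Coincidence probabilities, {\it Pacific J. Math.} 9 (1959).

\bibitem{ktnk} M. Katori, H. Tanemura, T. Nagao and N. Komatsuda, Vicious walk with a wall, noncolliding meanders, and chiral and Bogoliubov--deGennes random matrices, arXiv:cond-mat/0303573.

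\bibitem{kha03} A. Y. Khapalov, Controllability of the semilinear parabolic equation governed by a multiplicative control in the reaction term: a qualitative approach, {\it SIAM J. Control Optim.} 41 (2003).

\bibitem{ltz} J. Loh\'eac, E. Tr\'elat and E. Zuazua, Minimal controllability time for the heat equation under unilateral state or control constraints, {\it Math. Models Methods Appl. Sci.} 27 (2017).

\bibitem{ms} H. N. Mhaskar and E. B. Saff, Where does the sup norm of a weighted polynomial live?, {\it Constr. Approx.} 1 (1985).

\bibitem{ouz} M. Ouzahra, Approximate controllability of the semilinear reaction-diffusion equation governed by a multiplicative control, arXiv:2006.14397.

\bibitem{rs} B. Rhoades and M. Skandera, Temperley--Lieb immanants, {\it Ann. Comb.} 9 (2005).

\bibitem{st} J. R. Stembridge, Nonintersecting paths, Pfaffians, and plane partitions, {\it Adv. Math.} 83 (1990).

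\bibitem{zhu} X. Zhu, Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials, arXiv:2610.05704.

\end{thebibliography}

\end{document}
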